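# A Safeguard Sequence That Makes the Self-Adaptive Algorithm Optimal for Affine Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The self-adaptive gradient algorithm of Ha and Tuyen for systems of split equality problems has an arbitrary bounded positive sequence in the denominator of its step size. We show that this safeguard alone can accelerate the algorithm. We construct an explicit, problem-independent sequence for which the squared residual of the $n$th iterate is $o(n^{-2})$ on every consistent problem with affine constraint sets. No choice of step sizes has a better rate on this class, and a constant safeguard cannot guarantee more than the order $n^{-1/2}$. On the same class, a second sequence adapts to an unknown condition number or source condition, up to logarithmic factors. Finally, if one half-space constraint is allowed, no admissible parameters give a uniform $o(n^{-4/3})$ bound for the $n$th iterate.

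**Keywords** Hilbert space · Split equality problem · Polyak step size · Acceleration · Lower bound

**Mathematics Subject Classification (2010)** 47J25 · 65K10 · 90C25 · 90C60

## 1 Introduction

Consider real Hilbert spaces $H_1$, $H_2$, $H$, nonempty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$, and bounded linear operators $A:H_1\to H$, $B:H_2\to H$. The *split equality problem* of Moudafi and Al-Shemas [10] asks for $v\in C$ and $w\in Q$ with $Av=Bw$. It contains the split feasibility problem [3]. Tuyen [18] extended it to systems, with the following data.

(D1) $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ $(1\le i\le N)$ are nonempty, closed and convex.

(D2) $A_i:H_1\to H$ and $B_i:H_2\to H$ are bounded and linear, and $b_i\in H$.

(D3) The set $\Omega=\{(v,w): v\in C_i,\ w\in Q_i,\ A_iv-B_iw=b_i \text{ for all } i\}$ is nonempty.

To find a point of $\Omega$, Ha and Tuyen [6] minimize over $\mathbb H=H_1\times H_2$ the function

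$$U(v,w)=\frac12\sum_{i=1}^N\Big[\|A_iv-B_iw-b_i\|^2+\operatorname{dist}(v,C_i)^2+\operatorname{dist}(w,Q_i)^2\Big].$$

With $D_n=2U(x_n)$ and $G_n=\|\nabla U(x_n)\|^2$, their method [6, Algorithm 1] is

$$x_{n+1}=x_n-\gamma_n\nabla U(x_n),\qquad \gamma_n=\rho_n\frac{D_n}{G_n+\zeta_n}. \tag{1.1}$$

We call the parameters *admissible* if $\rho_n\in[a,b]\subset(0,2)$ and the *safeguard* $\{\zeta_n\}$ is positive and bounded. For such parameters, $\{x_n\}$ converges weakly to a point of $\Omega$ [6, Theorem 3.1]. No rate is stated in [6], but inequality (3.7) there gives $\min_{k\le n}D_k=O(n^{-1/2})$. We ask how fast the unmodified iteration (1.1) can be made.

The step in (1.1) is of Polyak's type [13], as is the step of López et al. [9]. For $\zeta_n=0$ and any constant $\rho_n\in(0,2)$, He et al. [7, Theorem 3.2] proved that the worst case is no better than $1/n$, even for quadratic functions. Safeguards are normally used to keep such steps from becoming large; see, e.g., [12].

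Several other devices accelerate gradient methods on quadratics. Chebyshev steps [19] and their reorderings [1] require bounds on the spectrum. The methods of [4, 14] estimate such bounds during the run, and the method of [5] adds momentum to Polyak's step. Raydan and Svaiter [15] observed numerically that random relaxation speeds up steepest descent. For general smooth convex functions with a known smoothness constant, prescribed steps give the order $n^{-1.271}$ at selected iterations [2] and $n^{-1.119}$ at all iterations [20].

In this paper the acceleration comes from the safeguard. By an *instance* we mean data (D1)–(D3) together with a point $x_0$. It is *affine* if all $C_i$ and $Q_i$ are affine subspaces. We prove the following.

- For any relaxation parameters in $[a,b]$, one explicit admissible safeguard gives $D_n=o(n^{-2})$ on every affine instance. Under a condition on the scale of the instance, there is also an explicit bound valid for all $n$ (Theorem 3.1).
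- On affine instances, a second safeguard gives a linear rate governed by the square root of the condition number, and accelerated rates under source conditions, both up to logarithmic factors (Theorem 3.2).
- The rate in Theorem 3.1 is optimal, whereas constant safeguards cannot guarantee more than $n^{-1/2}$ (Theorems 5.1 and 5.2). With one half-space constraint, no admissible parameters give a uniform bound $D_n=o(n^{-4/3})$ (Theorem 5.3).

To our knowledge, Theorem 3.1 is the first result in which a deterministic Polyak-type step, without momentum or spectral estimates, attains the optimal order on convex quadratics. It concerns the whole sequence of iterates and loses no logarithm.

The idea is to let $\zeta_n$ run *down* through multiples of the squares $j^2$. While $\zeta_n$ dominates $G_n$, the error polynomial then resembles a section of Euler's product $\prod_j(1-u/j^2)$, a limiting form of the Chebyshev polynomials used in [19]. The difficulty is that every step also contains the unknown, changing factor $D_n$. We control this feedback with a family of weights.

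Section 2 constructs the weights. Section 3 contains the two safeguards and their analysis, Section 4 some consequences, and Section 5 the lower bounds.

## 2 Preliminaries

Consider an affine instance with $x_0\notin\Omega$, and let $p_*=P_\Omega x_0$ be the metric projection of $x_0$ onto $\Omega$. Each term of $2U(x)$ is the squared norm of a bounded linear function of $x-p_*$. Hence there is a bounded positive semidefinite self-adjoint operator $M$ such that

$$U(x)=\tfrac12\langle M(x-p_*),x-p_*\rangle,\qquad \Omega=p_*+\ker M.$$

Put $L=\|M\|$, $e_n=x_n-p_*$ and $R_n=\|e_n\|$. Then $e_{n+1}=(I-\gamma_nM)e_n$ and $e_n\perp\ker M$.

Let $\mu_n$ be the spectral measure of $M$ at $e_n$, which is carried by $(0,L]$, and let $d\nu_n=\lambda\,d\mu_n$. We have

$$R_n^2=\int d\mu_n,\quad D_n=\int d\nu_n,\quad G_n=\int\lambda\,d\nu_n,\quad d\mu_{n+1}=(1-\gamma_n\lambda)^2d\mu_n.$$

In particular,

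$$G_n\le LD_n,\qquad D_n\le LR_n^2,\qquad D_n\le R_n\sqrt{G_n}. \tag{2.1}$$

Strong convergence in the linear case is familiar for methods of this type. We need it with an estimate.

**Lemma 2.1** *For an affine instance and admissible parameters, $\{R_n\}$ is nonincreasing and tends to $0$. Moreover,*

$$R_n^2\le\frac{2}{2-b}\,\mu_0((0,t])+\frac{D_n}{t}\qquad\text{for all } n\ge0,\ t>0. \tag{2.2}$$

*Proof* Since $\gamma_nG_n\le bD_n$, we have

$$R_{n+1}^2=R_n^2-2\gamma_nD_n+\gamma_n^2G_n\le R_n^2-(2-b)\gamma_nD_n.$$

Thus $\{R_n\}$ is nonincreasing and $\gamma_nD_n\to0$. As $\{G_n+\zeta_n\}$ is bounded, $D_n\to0$.

If $\gamma_kt\le2$ for all $k<n$, then $\mu_n((0,t])\le\mu_0((0,t])$, and (2.2) follows from $\mu_n((t,\infty))\le D_n/t$. Otherwise, let $k<n$ be the first index with $\gamma_kt>2$. By (2.1),

$$\frac{D_k}{t}\le\frac{\gamma_kD_k}{2}\le\frac{bD_k^2}{2G_k}\le\frac b2R_k^2.$$

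Hence $R_k^2\le\mu_0((0,t])+\frac b2R_k^2$, and (2.2) follows from $R_n\le R_k$. Letting $n\to\infty$ and then $t\to0$ in (2.2) gives $R_n\to0$. □

Next fix $\beta\ge2$. For $s>0$, $u\ge0$ and $j\ge2\beta$, define

$$\varphi(s,u)=\Big|1-\frac{u}{s^2}\Big|+\frac{\beta u}{s^3},\qquad W_j(u)=\exp\Big(-\int_j^\infty\log\varphi(s,u)\,ds\Big).$$

The integral converges because $\varphi>0$ and $\log\varphi(s,u)=O(s^{-2})$. Clearly $W_j(0)=1$.

**Lemma 2.2** *For $j\ge2\beta$, the following statements hold.*

(i) *$W_j$ is nondecreasing, and $W_j(tu)\le1-t+tW_j(u)$ for $t\in[0,1]$ and $u\ge0$.*

(ii) *$W_j(u)\ge1+\dfrac{3u}{4j}$ for $u\ge0$.*

(iii) *$W_j(u)\le\exp\Big(\dfrac{3u}{2j}\Big)$ for $0\le u\le j^2/2$.*

*Proof* For (i) and (ii), it suffices to show that $(W_j(u)-1)/u$ is nondecreasing on $(0,\infty)$ and that its limit at $0$ is at least $3/(4j)$.

Put $c(s)=s^{-2}-\beta s^{-3}$. For $S\ge2\beta$,

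$$\int_S^\infty c(s)\,ds=\frac1S-\frac{\beta}{2S^2}\ge\frac{3}{4S}. \tag{2.3}$$

For $s\ge j$ and $u$ in a bounded interval, $\varphi$ is bounded away from zero and is Lipschitz in $u$ with constant $2/s^2$. It is differentiable in $u$ unless $s=\sqrt u$. By dominated convergence, we may differentiate under the integral sign.

For $u\le j^2$ and $s\ge j$, we have $\varphi(s,u)=1-c(s)u$. Thus $\log W_j$, and hence $W_j$, is convex on $[0,j^2]$. Also $W_j'(0)\ge3/(4j)$ by (2.3). This proves the assertion on $(0,j^2]$.

For $u>j^2$, it is enough to prove $uW_j'(u)\ge W_j(u)$. Put $x=\sqrt u$ and $\varepsilon=\beta/x$. Differentiation gives

$$\frac{uW_j'(u)}{W_j(u)}=-\int_j^x\Big(\frac1\varphi+1\Big)ds+\int_x^{u/j}\Big(\frac1\varphi-1\Big)ds+\int_{u/j}^\infty\Big(\frac1\varphi-1\Big)ds.$$

In the last integral, $1/\varphi-1\ge1-\varphi=uc(s)$. By (2.3), that integral is at least $3j/4$.

Substitute $s=x/\tau$ in the first integral and $s=x\tau$ in the second. The first two terms add up to

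$$x\int_1^{x/j}\Big(\frac{1-\varepsilon/\tau}{\tau^2-1+\varepsilon/\tau}-\frac{1+\varepsilon\tau}{\tau^2-1+\varepsilon\tau^3}\Big)d\tau
=-x\varepsilon^2\int_1^{x/j}\frac{(\tau^2+1)\,d\tau}{(\tau^2-1+\varepsilon/\tau)(\tau^2-1+\varepsilon\tau^3)}.$$

By the Cauchy–Schwarz inequality, the last denominator is at least $(\tau^2-1+\varepsilon\tau)^2$. The expression is therefore at least

$$-x\varepsilon^2\int_1^\infty\frac{(1+\tau^{-2})\,d\tau}{(\tau-\tau^{-1}+\varepsilon)^2}=-x\varepsilon=-\beta.$$

Consequently $uW_j'(u)/W_j(u)\ge3j/4-\beta\ge\beta/2\ge1$.

Finally, (iii) follows from $\varphi(s,u)\ge1-u/s^2$ and the inequality $-\log(1-y)\le3y/2$ on $[0,1/2]$. □

## 3 Main Results

Throughout this section, $\{\rho_n\}\subset[a,b]\subset(0,2)$ is arbitrary and

$$J=\lceil36+4/a\rceil.$$

Let $\theta>0$, let $q\ge1$ be an integer, and put $m=6Jq$. The *block* $\mathcal B(\theta,q)$ consists of consecutive steps of (1.1), labelled in decreasing order by $j=3m,3m-1,\dots,J+1$. The step with label $j$ uses

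$$\zeta_n=\frac{4\rho_n\theta^2}{a}\,\min\Big\{1,\frac jm\Big\}^2. \tag{3.1}$$

The block has fewer than $18Jq$ steps. Both of our algorithms rest on the next estimate.

**Proposition 3.1** *Suppose that, on an affine instance, $\mathcal B(\theta,q)$ starts at an iterate $x_n$ with $LD_n\le\theta^2$ and ends at $x_{n'}$. Then*

$$D_k\le D_n\quad(n\le k\le n'),\qquad \sqrt{G_{n'}}\le\frac{\theta}{4q}.$$

*Proof* Write $D^{(j)},G^{(j)},\nu^{(j)}$ for the quantities just before the step with label $j$, and let $j=J$ refer to $x_{n'}$. Put

$$\sigma=\frac{4\theta^2}{am^2},\qquad d_j=\min_{j\le i\le3m}D^{(i)},\qquad u_j(\lambda)=\frac{d_j\lambda}{\sigma}.$$

We use Lemma 2.2 with $\beta=J/2$, and define

$$V_j(u)=\begin{cases}\exp\Big(\dfrac{3(3m-j)u}{4m^2}\Big), & m<j\le3m,\\[2mm] W_j(u), & J\le j\le m,\end{cases}\qquad I_j=\|V_j(u_j)\|_{L^2(\nu^{(j)})}.$$

Every $V_j$ is at least $1$ and has both properties in Lemma 2.2 (i). We prove by downward induction on $j$ that

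$$I_j\le\sqrt{D_n},\qquad I_j\le2\sqrt{d_j}, \tag{3.2}$$

$$D^{(j)}\le\Big(1+\frac8j\Big)d_j,\qquad\text{and}\quad D^{(j)}=d_j\ \text{ if } j\ge m. \tag{3.3}$$

These relations hold for $j=3m$, since $V_{3m}=1$. If the induction reaches a label with $D^{(j)}=0$, the iterates stay at a solution from then on and no further step is needed.

So assume (3.2) and (3.3) at a label $j$ with $d_j>0$. If $j>J$, let $\gamma$ and $\rho$ be the step size and relaxation parameter at this label. Then

$$\gamma\lambda=\frac{\xi\,u_j(\lambda)}{\min\{j,m\}^2},\qquad \xi=\frac{D^{(j)}/d_j}{1+G^{(j)}/(\rho\sigma\min\{j,m\}^2)}. \tag{3.4}$$

**Claim 1** If $J\le j\le m$, then

$$G^{(j)}\le2j\sigma,\qquad \int u_j^2\,d\nu^{(j)}\le\frac{16}{3}j^2d_j.$$

By Lemma 2.2 (ii) and (3.2),

$$D^{(j)}+\frac{3}{2j}\int u_j\,d\nu^{(j)}+\frac{9}{16j^2}\int u_j^2\,d\nu^{(j)}\le4d_j.$$

Both bounds follow, because $D^{(j)}\ge d_j$ and $\int u_j\,d\nu^{(j)}=d_jG^{(j)}/\sigma$.

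**Claim 2** If $j>J$, then (3.3) holds at $j-1$, and

$$|1-\gamma\lambda|\,V_{j-1}(u_j(\lambda))\le V_j(u_j(\lambda))\qquad(0\le\lambda\le L). \tag{3.5}$$

First let $j>m$. Then $D^{(j)}=d_j$ and

$$G^{(j)}\le Ld_j\le\theta^2=\frac{a\sigma m^2}{4}.$$

Hence $4/5\le\xi\le1$, and $u_j\le m^2/2$ on $[0,L]$. By (3.4),

$$0\le1-\gamma\lambda\le\exp\Big(-\frac{3u_j(\lambda)}{4m^2}\Big).$$

This gives $D^{(j-1)}\le D^{(j)}$, and so (3.3) at $j-1$. It also gives (3.5), where for $j=m+1$ we use Lemma 2.2 (iii).

Now let $J<j\le m$. Claim 1, (3.3) and (3.4) yield

$$1-\frac{2}{aj}\le\xi\le1+\frac8j.$$

Since $j>36$, we have $\xi^2\le3/2$. Using $(1-\gamma\lambda)^2\le1+\gamma^2\lambda^2$ and Claim 1, we get

$$D^{(j-1)}\le D^{(j)}+\frac{\xi^2}{j^4}\int u_j^2\,d\nu^{(j)}\le\Big(1+\frac8j+\frac8{j^2}\Big)d_j\le\Big(1+\frac{8}{j-1}\Big)d_j.$$

As $d_{j-1}$ equals either $d_j$ or $D^{(j-1)}$, this proves (3.3) at $j-1$.

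Next, $\beta\ge18+2/a$ implies $|\xi-1|\le(\beta-2)/j$. For every $s\in[j-1,j]$, therefore,

$$\Big|\frac{\xi}{j^2}-\frac1{s^2}\Big|\le\frac{\beta-2}{j^3}+\frac{2}{s^3}\le\frac{\beta}{s^3}.$$

Thus $|1-\gamma\lambda|\le\varphi(s,u_j)$ for all these $s$, and

$$|1-\gamma\lambda|\le\exp\int_{j-1}^j\log\varphi(s,u_j)\,ds=\frac{W_j(u_j)}{W_{j-1}(u_j)}.$$

This is (3.5).

**Claim 3** If $j>J$, then (3.2) holds at $j-1$.

By (3.5), $\|V_{j-1}(u_j)\|_{L^2(\nu^{(j-1)})}\le I_j$. Put $t=d_{j-1}/d_j\in[0,1]$, so that $u_{j-1}=tu_j$. Since $V_{j-1}$ is nondecreasing, $I_{j-1}\le I_j$. This gives the first inequality in (3.2), and also the second if $t=1$.

If $t<1$, then $\nu^{(j-1)}$ has total mass $d_{j-1}$. The inequality $V_{j-1}(tu)\le1-t+tV_{j-1}(u)$ and the triangle inequality give

$$I_{j-1}\le(1-t)\sqrt{d_{j-1}}+2t\sqrt{d_j}=\big(2-(1-\sqrt t)^2\big)\sqrt{d_{j-1}}\le2\sqrt{d_{j-1}}.$$

This closes the induction. It follows that $D^{(j)}\le I_j^2\le D_n$ for all $j$. Finally, Claim 1 at $j=J$ and the bound $aJ\ge4$ give

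$$G_{n'}\le2J\sigma=\frac{2\theta^2}{9aJq^2}\le\frac{\theta^2}{16q^2}.\qquad\square$$

Our first safeguard is a concatenation of blocks.

**Algorithm 1**
**Step 1.** Take any $x_0\in\mathbb H$ and any $\Theta>0$, for example $\Theta=1$. Put $k=0$.
**Step 2.** (Stage $k$.) Starting from the current iterate, perform the blocks $\mathcal B(2^{-i}\Theta,2^i)$ for $i=0,1,\dots,k$, in this order.
**Step 3.** Increase $k$ by one and return to Step 2.

This is iteration (1.1) with a safeguard that depends only on $\Theta$, $a$ and $\{\rho_n\}$. It is admissible because $0<\zeta_n\le8\Theta^2/a$. In particular, the weak convergence theorem of [6] still applies to arbitrary closed convex sets.

**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 1 on an affine instance.*

(i) *The sequence $\{x_n\}$ converges strongly to $P_\Omega x_0$, and $n^2D_n\to0$.*

(ii) *If $LR_0\le\Theta$, then*

$$D_n\le(72J)^2\,\frac{\Theta R_0}{n^2}\qquad\text{for all } n\ge1.$$

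*Proof* Strong convergence follows from Lemma 2.1. Let stage $k$ start at $x_{n_k}$. It has fewer than $36J2^k$ steps, so $n_{k+1}<72J2^k$.

**Claim 1** If $LR_{n_k}\le\Theta$, then

$$D_n\le D_{n_k}\quad(n_k\le n\le n_{k+1}),\qquad D_{n_{k+1}}\le4^{-k-1}\Theta R_{n_{k+1}}.$$

By (2.1), $LD_{n_k}\le\Theta^2$, so Proposition 3.1 applies to block $0$ of the stage. Suppose that it applies to block $i$, and let this block end at $x_{n'}$. Then $\sqrt{G_{n'}}\le4^{-i-1}\Theta$. By (2.1) and $R_{n'}\le R_{n_k}$,

$$D_{n'}\le4^{-i-1}\Theta R_{n'},\qquad LD_{n'}\le(2^{-i-1}\Theta)^2.$$

The second inequality is the hypothesis needed for block $i+1$. The claim follows by induction on $i$.

**Claim 2** Statements (i) and (ii) hold.

Since $R_n\to0$, Claim 1 applies to all sufficiently late stages. For large $k$ and $n_k\le n\le n_{k+1}$, we apply it to stages $k-1$ and $k$ and obtain

$$n^2D_n\le(72J)^24^kD_{n_k}\le(72J)^2\Theta R_{n_k}. \tag{3.6}$$

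The right-hand side tends to zero, which proves (i).

If $LR_0\le\Theta$, then Claim 1 applies to every stage, and $D_0\le LR_0^2\le\Theta R_0$. Hence (3.6) holds for all $k\ge0$, which proves (ii). □

**Remark 3.1** For constant $\rho_n=\rho$, no fixed safeguard can give $D_n\le cLR_0^2/n^2$ on all affine instances with one constant $c$. Some restriction on the scale in (ii) is therefore necessary. Indeed, for each $n$, the proof of [7, Theorem 3.2] provides a positive definite quadratic on $\mathbb R^2$ for which the iteration with zero safeguard has $D_n\ge c(\rho)LR_0^2/n$, where $c(\rho)>0$. Multiplying $e_0$ by $t$ is equivalent, after rescaling, to dividing every $\zeta_k$ by $t^2$. By continuity, the lower bound persists with $c(\rho)/2$ for large $t$.

To benefit from favourable instances, we add blocks in which $q$ stays fixed while $\theta$ decreases. Trying every dyadic value of $q$ follows the grid search used for restart schemes in [16].

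**Algorithm 2**
**Step 1.** Take any $x_0\in\mathbb H$ and any $\Theta>0$. Put $k=0$.
**Step 2.** (Stage $k$.) Perform Step 2 of Algorithm 1. Then, for $l=0,1,\dots,k$ in turn, perform the *sweep*

$$\mathcal B(2^{-i}\Theta,2^l),\qquad i=0,1,\dots,s_{k,l}-1,\qquad\text{where } s_{k,l}=\Big\lfloor\frac{2^{k-l}}{(l+1)^2}\Big\rfloor.$$

**Step 3.** Increase $k$ by one and return to Step 2.

This safeguard is also admissible and independent of the instance.

**Theorem 3.2** *Let $\{x_n\}$ be generated by Algorithm 2 on an affine instance. Then $x_n\to p_*=P_\Omega x_0$, and the following statements hold.*

(i) *$\min_{i\le n}D_i=o(n^{-2})$.*

(ii) *If the spectrum of $M$ lies in $\{0\}\cup[L/\kappa,L]$ for some $\kappa\ge1$, then*

$$\limsup_{n\to\infty}\frac{\log_2\|x_n-p_*\|}{n}\le-\frac{1}{576J\sqrt\kappa\,\log_2^2(4\kappa)}.$$

(iii) *If $x_0-p_*$ lies in the range of $M^\alpha$ for some $\alpha>0$, then*

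$$\|x_n-p_*\|=O\big(n^{-2\alpha}(\log n)^{6\alpha}\big).$$

*Proof* Strong convergence again follows from Lemma 2.1. Let stage $k$ start at $x_{n_k}$. Since $\sum_l(l+1)^{-2}<2$, the stage has fewer than $72J2^k$ steps.

Given $n$, choose $k$ with $n_{k+1}\le n<n_{k+2}$. Then $2^k>n/(288J)$. We take $n$ so large that $LR_{n_k}\le\Theta$. By Claim 1 in the proof of Theorem 3.1, some iterate of stage $k$ satisfies $D_i\le4^{-k-1}\Theta R_{n_k}$. This proves (i).

**Claim** For $0\le l\le k$,

$$R_n^2\le\frac{3}{2-b}\,\mu_0((0,4^{-l}L])+4^{\,l-s_{k,l}}\frac{\Theta^2}{L^2}. \tag{3.7}$$

Put $t=4^{-l}L$. Let $D_{[i]},G_{[i]},R_{[i]}$ denote the values after $i$ blocks of sweep $l$ in stage $k$. By (2.1), $LD_{[0]}\le\Theta^2$. If $LD_{[i]}\le4^{-i}\Theta^2$ for $i=s_{k,l}$, then (3.7) follows from (2.2) and $R_n\le R_{[i]}$.

Otherwise, let $i\ge1$ be the first index with $LD_{[i]}>4^{-i}\Theta^2$. Proposition 3.1 applies to the block just completed, so

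$$G_{[i]}\le4^{-i-l-1}\Theta^2\le\frac t4D_{[i]}.$$

By (2.1), $D_{[i]}\le tR_{[i]}^2/4$. Now (2.2) gives $R_{[i]}^2\le\frac{8}{3(2-b)}\mu_0((0,t])$, and (3.7) follows.

For (ii), let $l$ be the least integer with $4^l>\kappa$. Then $2^l\le2\sqrt\kappa$ and $l+1\le\log_2(4\kappa)$. The first term in (3.7) vanishes, and for $k\ge l$,

$$s_{k,l}\ge\frac{n}{576J\sqrt\kappa\,\log_2^2(4\kappa)}-1.$$

This proves (ii).

For (iii), the hypothesis gives $\mu_0((0,t])=O(t^{2\alpha})$. For large $k$, let $l$ be the largest integer with $2^l\le2^k/((2\alpha+3)(k+1)^3)$. Then $0\le l\le k$ and $s_{k,l}\ge(2\alpha+1)l$. Both terms in (3.7) are therefore $O(4^{-2\alpha l})$. Since $2^{-l}=O(k^32^{-k})=O((\log n)^3/n)$, statement (iii) follows. □

**Remark 3.2** These results concern exact arithmetic. Chebyshev-type steps taken in increasing order can amplify rounding errors (see [1]), and our constants are large. We make no claim about floating-point performance.

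## 4 Corollaries

For $H=H_2$, $B_i=I$ and $b_i=0$, iteration (1.1) is the method [6, Algorithm 3] for systems of split feasibility problems. Theorem 3.1 then takes the following form.

**Corollary 4.1** *For a consistent system of split feasibility problems with affine sets, [6, Algorithm 3] with the safeguard of Algorithm 1 converges strongly to the solution nearest to $x_0$. Its squared residual is $o(n^{-2})$.*

The next consequence concerns the classical Polyak step.

**Corollary 4.2** *There is a bounded positive sequence $\{\zeta_n\}$ with the following property. For every continuous convex quadratic $f$ on a real Hilbert space that attains its minimum $f_*$, and for every $x_0$, the iteration*

$$x_{n+1}=x_n-\frac{f(x_n)-f_*}{\|\nabla f(x_n)\|^2+\zeta_n}\nabla f(x_n)$$

*satisfies $f(x_n)-f_*=o(n^{-2})$.*

*Proof* Write $f(x)-f_*=\frac12\|A_1x-b_1\|^2$, where $A_1$ is the square root of the Hessian. Apply Theorem 3.1 with $N=1$, $C_1=H_1$, $Q_1=H_2=\{0\}$ and $\rho_n=a=b=1/2$. □

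If bounds on the instance are known, the logarithm in Theorem 3.2 (ii) disappears.

**Corollary 4.3** *Consider an affine instance for which $LD_0\le\Theta^2$ and the spectrum of $M$ lies in $\{0\}\cup[L/\kappa,L]$. Put $q=\lceil\sqrt\kappa/2\rceil$ and perform the blocks $\mathcal B(2^{-i}\Theta,q)$, $i=0,1,2,\dots$. Then*

$$LD_n\le\Theta^2\,4^{-\lfloor n/(18Jq)\rfloor}\qquad\text{for all } n\ge0.$$

*Proof* The spectral assumption gives $LD_n\le\kappa G_n$. By Proposition 3.1, a block $\mathcal B(\theta,q)$ that starts with $LD_n\le\theta^2$ keeps this bound throughout and ends with $LD_{n'}\le\kappa\theta^2/(16q^2)\le\theta^2/4$. The result follows by induction over the blocks. □

## 5 Lower Bounds

All examples in this section come from one model. Given a finite positive measure $\mu$ on $(0,L_0]$, take

$$N=1,\qquad C_1=Q_1=H_1=H_2=H=L^2(\mu),\qquad b_1=0.$$

Let $A_1=B_1$ be multiplication by $\sqrt{\lambda/2}$, and let $x_0=(1,-1)/\sqrt2$. We denote this affine instance by $\mathcal I(\mu)$.

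Its solution set is the diagonal of $\mathbb H$, and $M(f,-f)=(\lambda f,-\lambda f)$. Hence $L\le L_0$. With $P_n(\lambda)=\prod_{k<n}(1-\gamma_k\lambda)$, we have

$$x_n=\frac{(P_n,-P_n)}{\sqrt2},\qquad R_n^2=\int P_n^2\,d\mu,\qquad D_n=\int\lambda P_n^2\,d\mu. \tag{5.1}$$

We first check that both parts of Theorem 3.1 are optimal in order. The argument is the classical polynomial one, for which we refer to Nemirovsky [11]. It is included for completeness.

**Theorem 5.1** *The following statements hold for the iteration $x_{k+1}=x_k-\gamma_k\nabla U(x_k)$.*

(i) *Given $L_0,R>0$ and $n\ge1$, there is an affine instance with $L\le L_0$ and $R_0=R$ on which all real step sizes give*

$$\min_{k\le n}D_k\ge\frac{L_0R^2}{(2n+1)^2}.$$

(ii) *Given positive numbers $\varepsilon_n\to0$, there is an affine instance on which all real step sizes give*

$$\limsup_{n\to\infty}\frac{n^2}{\varepsilon_n}\min_{k\le n}D_k=\infty.$$

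*Proof* Consider the functions $f(t)=tP(t^2)$ with $\deg P\le n$. Bernstein's inequality gives

$$|P(0)|=|f'(0)|\le(2n+1)\max_{[0,1]}|f|.$$

By the Hahn–Banach and Riesz theorems, $P(0)=\int f\,d\tau$ for a signed measure $\tau$ of total variation $\|\tau\|\le2n+1$. Since $f(0)=0$, we may take $\tau$ to be carried by $(0,1]$.

Let $\pi_n$ be the image of $|\tau|/\|\tau\|$ under $t\mapsto t^2$. By the Cauchy–Schwarz inequality,

$$\int\lambda P^2\,d\pi_n\ge(2n+1)^{-2}\qquad\text{whenever } \deg P\le n,\ P(0)=1.$$

Statement (i) follows from (5.1) by rescaling $\pi_n$.

For (ii), choose $n_1<n_2<\cdots$ with $\varepsilon_{n_i}\le4^{-i}$, and put $\mu=\sum_{i\ge1}2^{-i}\pi_{n_i}$. On $\mathcal I(\mu)$ we have $\min_{k\le n_i}D_k\ge2^i\varepsilon_{n_i}(2n_i+1)^{-2}$. □

With $\Theta=L_0R$, Algorithm 1 thus attains the best possible order $L_0R^2/n^2$ on the affine instances with $L\le L_0$ and $R_0\le R$, simultaneously for all $n$. Constant safeguards, such as those in the experiments of [6], fall far short of this.

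**Theorem 5.2** *Fix admissible parameters, $L_0,R>0$ and $n\ge1$. Put $S_n=\sum_{k<n}\rho_k/\zeta_k$. There is an affine instance with $L\le L_0$ and $R_0=R$ on which (1.1) satisfies*

$$\min_{k\le n}D_k\ge\frac14\min\Big\{L_0R^2,\frac{R}{\sqrt{2S_n}}\Big\}.$$

*In particular, if $\inf_k\zeta_k>0$, the worst case is at least of order $n^{-1/2}$.*

*Proof* Put $\eta=\min\{L_0,1/(R\sqrt{2S_n})\}$ and consider $\mathcal I(R^2\delta_\eta)$, where $\delta_\eta$ is the unit mass at $\eta$. By Lemma 2.1, $D_k\le\eta R^2$. Therefore

$$\sum_{k<n}\gamma_k\eta\le\eta^2R^2S_n\le\frac12.$$

Hence $P_k(\eta)\ge1/2$ and $D_k\ge\eta R^2/4$ for all $k\le n$. □

Our last result shows that Theorem 3.1 (ii) has no counterpart for general convex sets. The idea of making a long step overshoot is due to Kornowski and Shamir [8]. Tsai et al. [17] combine it with a count of long steps, and obtain a barrier at essentially the same exponent for prescribed steps on smooth convex functions. In (1.1) the steps depend on the instance, so both estimates must be made along a single trajectory.

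**Theorem 5.3** *Fix admissible parameters and $R>0$. Let $\Delta_n$ be the supremum of $D_n$ for (1.1) over all instances such that $N=1$, $\|A_1\|,\|B_1\|\le1$, $Q_1=H_2$, the set $C_1$ is $H_1$ or a closed half-space, and $\operatorname{dist}(x_0,\Omega)\le R$. Then*

$$\limsup_{n\to\infty}n^{4/3}\Delta_n>0.$$

*Proof* Suppose that $n^{4/3}\Delta_n\to0$. Put $r=R/2$, and let $\omega$ be the probability measure $d\lambda/(\pi\sqrt{\lambda(1-\lambda)})$ on $(0,1)$. For large $n$, put $\eta=n^{-4/3}$ and run (1.1) on $\mathcal I(r^2(\omega+\delta_\eta))$. Here $R_0^2=2r^2\le R^2$.

Write $y_k=P_k(\eta)$. Since $r^2\eta y_n^2\le\Delta_n$, we have $y_n<1/2$ for large $n$. Let $n'\le n$ be the first index with $y_{n'}<1/2$. For $k<n'$, we have $y_k-y_{k+1}=\gamma_k\eta y_k\ge0$ and $1/2\le y_k\le1$. Hence

$$\sum_{k<n'}\gamma_k\eta>\frac12. \tag{5.2}$$

**Claim 1** For $k<n'$, we have $\gamma_k\eta\le\sqrt{8\Delta_{k+1}}/r$.

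Replace $C_1$ by the closed half-space $\{v:v(\eta)\ge y_k/\sqrt2\}$. It contains the first components of $x_0,\dots,x_k$, so the iterates $x_0,\dots,x_{k+1}$ do not change.

The new instance has the solution $(f,f)$ with $f=y_k\mathbf 1_{\{\eta\}}/\sqrt2$. Its squared distance from $x_0$ is at most $3r^2\le R^2$. Writing $v_{k+1}$ for the first component of $x_{k+1}$, we obtain

$$\Delta_{k+1}\ge\operatorname{dist}(v_{k+1},C_1)^2=\frac{r^2}{2}(y_k-y_{k+1})^2\ge\frac{r^2}{8}(\gamma_k\eta)^2.$$

**Claim 2** On the original instance, for all $K\ge1$ and $t>0$,

$$\prod_{k<K}(1+\gamma_kt)\le\sqrt{4K+2}\;e^{2K\sqrt t}. \tag{5.3}$$

By Lemma 2.1 and (5.1), $\int P_K^2\,d\omega\le2$. Let $T_i$ be the Chebyshev polynomials. The functions $1$ and $\sqrt2\,T_i(1-2\lambda)$, $i\ge1$, are orthonormal in $L^2(\omega)$, and

$$T_i(1+2t)=\cosh(2i\operatorname{arsinh}\sqrt t)\le e^{2i\sqrt t}.$$

Expanding $P_K$ in this system and applying the Cauchy–Schwarz inequality at $\lambda=-t$ gives (5.3).

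**Claim 3** Claims 1 and 2 contradict (5.2).

Let $\varepsilon>0$. By Claim 1 and our supposition, there is a power of two $K_0$, independent of $n$, such that

$$\gamma_k\eta\le\varepsilon^2k^{-2/3}\qquad(K_0\le k<n').$$

For a power of two $K\in[K_0,n]$, put $t=\eta K^{2/3}/\varepsilon^2$. Then $\gamma_kt\le1$ for $K\le k<n'$. Apply (5.3) with $2K$ in place of $K$, and use $\log(1+y)\ge y/2$ on $[0,1]$. This gives

$$\sum_{K\le k<\min\{2K,n'\}}\gamma_k\eta\le\frac{\eta}{t}\big(8K\sqrt t+\log(8K+2)\big)=8\varepsilon\Big(\frac Kn\Big)^{2/3}+\varepsilon^2\frac{\log(8K+2)}{K^{2/3}}.$$

The sum of these bounds over $K$ is at most $22\varepsilon+c\varepsilon^2$, where $c$ is an absolute constant.

By (5.3) with $K=K_0$ and $t=1$, the sum $\sum_{k<K_0}\gamma_k$ is bounded independently of $n$. Since $\eta\to0$, letting $n\to\infty$ in (5.2) yields $1/2\le22\varepsilon+c\varepsilon^2$. This is false for small $\varepsilon$. □

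**Remark 5.1** We do not claim that the exponent $4/3$ is attained by (1.1) for general convex sets.
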